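# Limits of Extrapolation with Parametric Matrix Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric matrix models are trained on energies at real parameter values and then evaluated at complex ones. We determine where this continuation is forced by the data. The true Hamiltonian and the models are finite Hermitian matrices, affine in the parameters, with no bound on model size or norm. The lowest $q$ levels are fitted on an open real set with error tending to zero. To each complex pair of parameter and energy we attach the real line through the pair and its conjugate. Where this line meets the convex hull of the region under the highest fitted level, we prove that the model spectra converge to the true spectrum, with multiplicities and without spurious eigenvalues. Where the line of a non-real eigenvalue pair misses the closure of that hull, we construct arbitrarily accurate models that lose the eigenvalue entirely. For a simple eigenvalue in the first region, a training error $\delta$ produces an error of at most $\delta^{\omega-o(1)}$, where $\omega>0$ is a plurisubharmonic measure on the spectral surface. Pairs of models whose data approach the true data attain this exponent.

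---

Many features of a quantum system are explained by parameter values that no experiment can reach. Avoided crossings come from branch points at complex coupling, and phase transitions appear when such points approach the real axis. Cook, Jammooa, Hjorth-Jensen, Lee and Lee [1] proposed to study this structure with parametric matrix models (PMMs). They trained a small Hermitian model on real-coupling data for a spin system, including its two lowest levels, and found numerically that it also predicts the ground state energy at complex couplings. Their approximation theorem concerns real inputs, as does related work on eigenvalue regression [2,3]. In this work we ask how far the complex predictions can be guaranteed.

A *model* is a family $M(c)=M_0+\sum_{l=1}^p c_lM_l$ with Hermitian coefficients of any finite size at least $q$. Its levels at real $c$ are $\lambda_1\le\lambda_2\le\cdots$. The true Hamiltonian $H$ is also a model, with levels $E_j(c)$. The training set $U\subset\mathbb R^p$ is a nonempty finite union of bounded open convex sets, so it may omit the neighborhood of a phase transition. A sequence of models *fits* if its lowest $q$ levels converge to $E_1,\dots,E_q$ locally uniformly on $U$. We call $(c,t)\in\mathbb C^{p+1}$ an *eigenpoint* of $M$ if $t$ is an eigenvalue of $M(c)$.

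The answer is geometric. Put

$$\Omega_0=\{(c,t):c\in U,\ t<E_q(c)\},\qquad \Omega=\operatorname{conv}\Omega_0 .$$

For $z=x+iy$ with $x,y\in\mathbb R^{p+1}$, let $\mathcal L_z=x+\mathbb Ry$. This is the real line through $z$ and $\bar z$, or a single point if $z$ is real. For a real set $A$, define

$$\widehat A=\{z\in\mathbb C^{p+1}:\mathcal L_z\cap A\neq\emptyset\}.$$

We call $\widehat\Omega$ the *trusted region*. It contains, for example, every point with $\operatorname{Re}c\in U$ and $\operatorname{Re}t<E_q(\operatorname{Re}c)$.

Our first result is that every fitting sequence recovers the whole spectrum of $H$ in the trusted region (Theorem 1 in Methods). Level crossings and degeneracies are allowed. For one parameter, each square-root exceptional point in the region is a limit of exceptional points of the models. Inside a hole of $U$, every real level lying below the concave envelope of $E_q$ is recovered. The theorem also covers eigenvector continuation [4] whenever its lowest $q$ levels converge on $U$.

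Our second result is that the region cannot be enlarged (Theorem 2). If a non-real eigenpoint of $H$ has a line that misses $\overline\Omega$, then some fitting sequence has no eigenpoints at all in a fixed neighborhood of it. Spurious eigenvalues can be inserted outside the region without changing the data.

Our third result gives the loss of accuracy inside the region (Theorem 3). For one parameter, start a Brownian motion at a simple eigenpoint on the Riemann surface of $H$. Let $\omega$ be the probability that it reaches the training data before leaving $\widehat\Omega$. As the training error tends to zero, at least a fraction $\omega$ of the fitted digits survive, and no method can guarantee a larger fraction for all systems whose data are near those of $H$. For several parameters the same holds with a plurisubharmonic measure.

As an example, take the Hamiltonian $H(c)=\frac1{2N}\sum_{i=1}^N(\sigma_i^z+c\sigma_i^x)$ of Ref. [1] in its symmetric sector. Let $U$ be any bounded interval containing $0$, and let $2\le q\le N/2$. Then $E_q=-\frac b2\sqrt{1+c^2}$ with $b=1-2(q-1)/N$. At $c=iy$ with $0<|y|<1$, the ground state continues to $-\frac12\sqrt{1-y^2}$ and its line is horizontal. It is trusted exactly when $y^2<1-b^2$. With two levels and $N=1000$, the guarantee ends at $|y|\approx0.063$, although the nearest singularity is at $|y|=1$. A longer training interval does not move this limit, but more levels do.

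Several older ideas lie close to these results. Perturbation theory [5] gives a radius of analyticity in terms of the gap and the size of the perturbation, which training does not control. Loewner's theorem and its multivariable forms [6,7] derive complex continuation from matrix inequalities on a real domain. Bögli and Marletta [8] confine the spurious eigenvalues of projections of a fixed pencil using numerical ranges on subspaces of finite codimension. We use such subspaces too, but our models share only energies with $H$. Power laws for noisy analytic continuation are known for bounded analytic functions [9] and for Stieltjes-type functions [10]. There the domain of analyticity is given in advance. Here it must be deduced from the data, and the extremal examples must be realized by Hermitian matrices.

Fitting excited states therefore gives a complex extrapolation guarantee of known extent and accuracy. Success beyond it must come from additional information, such as a bound on the matrix size or the observables also used in Ref. [1]. Our statements are asymptotic, and we leave open the boundary case in which $\mathcal L_z$ touches $\overline\Omega$ without entering $\Omega$.

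# Methods

We write $z=(c,t)$ and $P(z)=\det(H(c)-t)$, and call the $t$ direction $e$ vertical. We also put

$$\Omega_-=\operatorname{conv}\{(c,t):c\in U,\ t<E_1(c)\},\qquad \mathcal T=\{(c,E_j(c)):c\in U,\ j\le q\}.$$

The sets $\Omega_-$, $\Omega_0$ and $\Omega$ are open and closed under downward translation. If $A$ is open and convex, then $\widehat A$ is open. It is also connected, since we can slide $\operatorname{Re}z$ along $\mathcal L_z$ into $A$ and then shrink $\operatorname{Im}z$ to zero.

A *pencil* is an affine matrix function of $z$ that is Hermitian at real $z$. For a pencil $D$ and real $s$, the Hermitian part of $(1-is)D(x+iy)$ is $D(x+sy)$. Hence

$$D(x+sy)\succeq\gamma I,\ \ \gamma>0\quad\Longrightarrow\quad\|D(x+iy)^{-1}\|\le\sqrt{1+s^2}/\gamma. \tag{S1}$$

In particular, $P$ has no zeros in $\widehat{\Omega_-}$.

## S1 Analytic Sheets and Real Points

The following lemma will show that every spectral sheet in the trusted region passes through the data. It is a local analogue of Gårding's convexity theorem [11]. The proof adapts the Phragmén–Lindelöf argument used for indicators of plurisubharmonic (psh) functions [12].

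**Lemma.** *Let $\Pi\subset\mathbb R^{p+1}$ be open and convex, and let $\mathcal B\subset\Pi$ be a closed ball. Let $W$ be a nonempty closed analytic hypersurface in $\widehat\Pi$ that misses $\widehat{\mathcal B}$. Then $W$ meets every connected set $A$ that contains the center of $\mathcal B$ and has convex hull $\Pi$.*

Translate the center to $0$ and let $\rho$ be the radius. Let $\gamma$ be the Minkowski functional of $\Pi$, so that $\Pi=\{\gamma<1\}$. For $X\in\mathbb C^{p+1}$ and $\operatorname{Im}\zeta>0$, the point $\operatorname{Im}X/\operatorname{Im}\zeta$ lies on $\mathcal L_{X/\zeta}$. Thus $X/\zeta\in\widehat\Pi$ throughout the half-plane $\operatorname{Im}\zeta>\gamma(\operatorname{Im}X)$.

Call $\zeta$ in this half-plane a *root* of $X$ if $X/\zeta\in W$. Since $W$ misses $\widehat{\mathcal B}$, roots satisfy $|\zeta|\le|X|/\rho$ and $\operatorname{Im}\zeta\le|\operatorname{Im}X|/\rho$. They form a bounded analytic subset of the half-plane, so only finitely many lie above any level $a>\gamma(\operatorname{Im}X)$. Let $\phi(X)$ be the maximum of $\gamma(\operatorname{Im}X)$ and the imaginary parts of the roots. Then $\phi$ is positively homogeneous and

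$$0\le\phi(X)\le|\operatorname{Im}X|/\rho .$$

We check that $\phi$ is continuous and psh. Choose a level $a>\gamma(\operatorname{Im}X)$ carrying no root. Near $X$, Weierstrass preparation expresses the roots above $a$ as the zeros of a monic polynomial with holomorphic coefficients. The largest imaginary part of such zeros is continuous and psh, and hence so is $\max(\phi,a)$. This settles the points where $\phi(X)>\gamma(\operatorname{Im}X)$. At the other points, continuity follows by letting $a$ decrease to $\phi(X)$, and the sub-mean inequality is inherited from the convex minorant $\gamma(\operatorname{Im}\,\cdot\,)$.

For real $y$ put $\psi(y)=\phi(iy)$. The subharmonic function $v(\tau)=\phi(X+\tau y)$ is $O(1+|\operatorname{Im}\tau|)$, and $v(is)/s\to\psi(y)$ as $s\to\infty$. For $\varepsilon>0$, the function $v(\tau)-(\psi(y)+\varepsilon)\operatorname{Im}\tau$ is therefore bounded above on the real axis and the positive imaginary axis. Apply the Phragmén–Lindelöf principle in the two upper quadrants, and then in the upper half-plane. Letting $\varepsilon\to0$ gives

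$$\phi(X+iy)\le\sup_{\tau\in\mathbb R}\phi(X+\tau y)+\psi(y).$$

Real $X=x$ yields $\phi(x+iy)\le\psi(y)$. The choice $X=iy'$ then yields $\psi(y+y')\le\psi(y)+\psi(y')$, so $\psi$ is convex.

Suppose that $y\in\Pi$ and $\psi(y)=1$. Then $iy$ has a root $\zeta$ with imaginary part $1$. Non-real multiples of $y$ have lines through $0$ and cannot belong to $W$. Hence $\zeta=i$ and $y\in W$.

Now assume that $A$ misses $W$. By connectedness $\psi<1$ on $A$, and by convexity $\psi<1$ on $\Pi$. Take $z=x+iy\in W$ and a real $s$ with $x+sy\in\Pi$. Then $s+i$ is a root of $X=(s+i)z$, so $1\le\phi(X)\le\psi(x+sy)<1$. This contradiction proves the lemma.

## S2 Convergence Theorem for Complex Spectra

**Theorem 1.** *Let $M^k$ be a fitting sequence and let $z^*=(c^*,t^*)\in\widehat\Omega$. Let $\mu\ge0$ be the algebraic multiplicity of $t^*$ in the spectrum of $H(c^*)$. For every sufficiently small disc about $t^*$, there is a neighborhood of $c^*$ on which $M^k(c)$ has exactly $\mu$ eigenvalues in the disc for all large $k$. The monic polynomial with these roots converges, uniformly on that neighborhood, to the corresponding polynomial for $H$.*

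We first replace the characteristic polynomials, whose degrees are unbounded, by a normal family. Choose $z_1,\dots,z_m\in\Omega_0$ such that the interior $\Pi$ of $\operatorname{conv}\{z_i\}-\mathbb R_+e$ meets $\mathcal L_{z^*}$. Put $\Pi_-=\Pi\cap\Omega_-$. Every point of $\Pi$ enters $\Pi_-$ when moved far enough down. Fix a closed ball $\mathcal B\subset\Pi_-$ with center $z_0$ and radius $\rho$.

By convexity, the pencil $L_k(z)=M^k(c)-t$ is positive definite on any given compact subset of $\Omega_-$ once $k$ is large. Define

$$\widetilde L_k=L_k(z_0)^{-1/2}L_kL_k(z_0)^{-1/2}.$$

This pencil equals $I$ at $z_0$ and is positive on $\mathcal B$, so its linear coefficients have norm at most $1/\rho$.

For large $k$, each $\widetilde L_k(z_i)$ has at most $q-1$ nonpositive eigenvalues. The intersection of the $m$ positive spectral subspaces has codimension at most $m(q-1)$. Let $D_k$ be the compression of $\widetilde L_k$ to this intersection. It is positive at each $z_i$ and increases downward, so $D_k\succeq0$ on $\overline\Pi$. Since $D_k(z_0)=I$, we get $D_k\succeq\gamma I$ on $\gamma z_0+(1-\gamma)\Pi$ for $0<\gamma<1$. By (S1), the inverses $D_k^{-1}$ are locally bounded on $\widehat\Pi$, uniformly in $k$.

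The function

$$h_k=\det\widetilde L_k/\det D_k$$

is the determinant of a Schur complement of size at most $m(q-1)$. The $h_k$ are therefore holomorphic and locally uniformly bounded on $\widehat\Pi$. They satisfy $h_k(z_0)=1$ and have the same zeros as $\det L_k$, with multiplicity. By Montel's theorem, every subsequence has a further subsequence converging to some $h$ with $h(z_0)=1$. By (S1) and Hurwitz's theorem, $h$ has no zeros in $\widehat{\Pi_-}$.

We next identify $h$ near a point $a\in\Pi\cap\Omega_0$. For nearby real $c$ and non-real $t$, the line of $(c,t)$ is vertical and meets $\Pi_-$. Thus $h(c,\cdot)$ does not vanish identically. By Hurwitz's theorem, its zeros in a small disc below $E_q(c)$ are the levels $E_j(c)$ in that disc, with multiplicity. The Weierstrass polynomials of $h$ and $P$ at $a$ agree for real $c$, and hence for complex $c$. So $h/P$ is holomorphic and nonzero near $a$.

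Consider the set $A=\Pi_-\cup(\Pi\cap\Omega_0)$. Downward motion connects each of its points to the convex set $\Pi_-$. Its convex hull is open, is closed under downward translation, and has every $z_i$ in its closure, so it equals $\Pi$. Each irreducible component of $\{hP=0\}$ in $\widehat\Pi$ misses $\widehat{\Pi_-}$. By the lemma, it meets $\Pi\cap\Omega_0$. The order of $h/P$ along every component is therefore zero, and $h/P$ is holomorphic and nonzero on all of $\widehat\Pi$.

Finally, take a small circle about $t^*$. The integrals $\frac1{2\pi i}\oint t^j\,\partial_th_k/h_k\,dt$ for $j\ge0$ give the number and the power sums of the enclosed eigenvalues. Along our subsequence they converge, uniformly for $c$ near $c^*$, to the same quantities for $H$. This limit is the same for all subsequences, which proves Theorem 1.

For $p=1$, a square-root exceptional point is a simple zero of the discriminant of the local quadratic. Hurwitz's theorem then gives the convergence of exceptional points stated in the main text.

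The construction of $h$ used only the limiting levels, so it also limits universal approximation with several outputs. If the two lowest levels of any sequence of models converge locally uniformly on $U$ to functions $f<g$, then $f(c)$ is a simple zero of $h(c,\cdot)$. Hence $f$ must be real analytic.

## S3 Hidden Levels and Failure of Extrapolation

All of our examples couple $H$ to levels that lie above the data. Let $B$ be a pencil that is positive definite on $\Omega$ and has $J=-\partial_tB\succ0$. For a vector $b$, define the self-energy $\sigma(z)=b^\dagger B(z)^{-1}b$. Replacing $B$ and $b$ by $J^{-1/2}BJ^{-1/2}$ and $J^{-1/2}b$ preserves $\sigma$ and gives $B=B_0(c)-t$. Form the model

$$M_\sigma(c)=\begin{pmatrix}H(c)&b^\dagger\otimes I\\ b\otimes I&B_0(c)\otimes I\end{pmatrix}.$$

The Schur complement of the lower block of $M_\sigma(c)-t$ is $H(c)-t-\sigma(z)$. This has three consequences.

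1. Where $B(z)$ is invertible, $z$ is an eigenpoint of $M_\sigma$ exactly when $t+\sigma(z)$ is an eigenvalue of $H(c)$.
2. On $\Omega$, the function $\sigma$ is nonnegative and nondecreasing in $t$. By additivity of inertia, $\lambda_j(M_\sigma(c))-t$ and $E_j(c)-t-\sigma(z)$ have the same sign there, and vanish together.
3. If $\sigma\le s$ on $\Omega$, then $E_j-s\le\lambda_j(M_\sigma)\le E_j$ on $U$ for $j\le q$. The lower bound follows from property 2 and the upper bound from interlacing.

**Theorem 2.** *Suppose that $\mathcal L_{z^*}$ misses $\overline\Omega$ and is not a vertical line.*

*(a) Some model has exactly the levels $E_1,\dots,E_q$ as its lowest levels on $U$ and has $z^*$ as an eigenpoint.*

*(b) If $z^*$ is not real, there are a neighborhood of $z^*$ and a fitting sequence with no eigenpoints in that neighborhood. The fit is uniform on $U$.*

Vertical lines correspond to real $c$ and non-real $t$, where no model has an eigenpoint.

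Since $U$ is bounded and $\mathcal L_{z^*}$ is not vertical, $\mathcal L_{z^*}$ has positive distance from $\Omega$. Separation gives a real affine function $\ell$ that vanishes on $\mathcal L_{z^*}$ and exceeds a positive constant on $\Omega$. Necessarily $\partial_t\ell\le0$. Choose an affine function $a(c)$ whose graph contains $\mathcal L_{z^*}$, and add a small positive multiple of $a(c)-t$ to $\ell$. Then $\partial_t\ell<0$, and $\ell(x)\ge\kappa(1+|x|)$ on $\Omega$ for some $\kappa>0$. The zero set of $\ell$ is the graph of an affine level that passes through $z^*$ and lies above $E_q$ on $U$. Its direct sum with $H$ proves (a).

For (b) we use the exponential amplification in a chain with asymmetric hopping, familiar from the Hatano–Nelson model [13]. Choose a complex affine function $\alpha$ with $\alpha(z^*)=1$ and $\alpha(\overline{z^*})=0$. Put $\alpha'(z)=\overline{\alpha(\bar z)}$, so that $\alpha'(z^*)=0$. Fix $\eta>0$ with $4\eta|\alpha|\le\ell$ on $\Omega$.

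Let $B_n$ be the $n\times n$ tridiagonal pencil with diagonal $\ell+\eta/8$, superdiagonal $-\eta\alpha$ and subdiagonal $-\eta\alpha'$. On $\Omega$ we have $B_n\succeq(\ell/2)I$, and letting $t\to-\infty$ shows that $-\partial_tB_n\succ0$. Take $b=n^{-1/2}(1,0,\dots,0,1)^T$. Then $\sigma_n\le4/(\kappa n)$ on $\Omega$, so the models $M_{\sigma_n}$ fit uniformly.

Choose a bounded neighborhood of $z^*$ on which $|\ell|\le\eta/32$, $|\alpha|\ge1/2$ and $|\alpha\alpha'|\le64^{-2}$. There, each factor of

$$d_n=\det B_n=\prod_{j=1}^n\Big(\ell+\frac\eta8-2\eta\sqrt{\alpha\alpha'}\cos\frac{j\pi}{n+1}\Big)$$

has modulus between $\eta/16$ and $3\eta/16$. So $B_n$ is invertible, and Cramer's rule gives

$$n|\sigma_n|=\frac{|(\eta\alpha)^{n-1}+(\eta\alpha')^{n-1}+2d_{n-1}|}{|d_n|}\ge\frac{(\eta/2)^{n-1}-3(3\eta/16)^{n-1}}{(3\eta/16)^n}.$$

Thus $|\sigma_n|\to\infty$ uniformly on the neighborhood, while the spectrum of $H(c)$ stays bounded. Property 1 now proves (b).

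## S4 Optimal Error Exponent

Let $V=\{P=0\}\cap\widehat\Omega$. Its *simple* points are those with $\partial_tP\ne0$. They form a complex manifold with local coordinate $c$. Fix a simple point $z^*=(c^*,t^*)$, and let $R$ be its connected component in this manifold. Call a psh function $u$ on $R$ *admissible* if $u\le0$ everywhere and $u\le-1$ on $\mathcal T\cap R$. Define

$$\omega=-\sup\{u(z^*):u\text{ admissible}\}.$$

For $p=1$ this is the harmonic measure described in the main text.

Two fitting sequences are *$\delta_k$-close* if $0<\delta_k\to0$ and the lowest $q$ levels of their $k$th members differ by at most $\delta_k$ throughout $U$. By Theorem 1, each sequence has a unique eigenvalue at $c^*$ tending to $t^*$. Let $\Delta_k$ be the distance between these two eigenvalues.

**Theorem 3.** *For every simple point $z^*$ of $V$ we have $0<\omega\le1$, and the following hold.*

*(a) Any two $\delta_k$-close fitting sequences satisfy $\Delta_k\le\delta_k^{\omega-o(1)}$.*

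*(b) For some $\delta_k$, there are two $\delta_k$-close fitting sequences with $\Delta_k=\delta_k^{\omega+o(1)}$.*

In (a), one sequence may be constantly $H$. In (b), both sequences vary. Data of accuracy $\delta_k$ cannot distinguish their $k$th members, so any prediction method errs by at least $\Delta_k/2$ on one of them.

### S4.1 Upper Bound

We first show that $R$ contains data. We have $R=W\setminus\{\partial_tP=0\}$, where $W$ is the irreducible component of $V$ through $z^*$. The lemma, with $\Pi=\Omega$ and $A=\Omega_-\cup\Omega_0$, gives a point of $W$ in $\Omega_0$. Near it, $W$ is the zero set of a Weierstrass polynomial whose zeros at real $c$ belong to $\mathcal T$. The product of $\partial_tP$ over these zeros is holomorphic in $c$ and not identically zero. It is nonzero at some real $c$, so $\mathcal T\cap R\ne\emptyset$.

Take a small coordinate polydisc centered at a point of $\mathcal T\cap R$. All its real points belong to $\mathcal T$. Suppose that $u\le0$ is psh on it and at most $-1$ on the real points. The two-constants theorem, applied one coordinate at a time, gives $u(c)\le-\prod_l\omega_l(c_l)$. Here $\omega_l$ is the harmonic measure of the real diameter of the $l$th disc. This bound is independent of $u$ and tends to $-1$ at the center.

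Consequently, if functions $u_k$ satisfy the admissibility conditions near each point for all large $k$, then the upper semicontinuous regularization of $\limsup u_k$ is admissible or identically $-\infty$. Applying this to a maximizing sequence shows that the supremum defining $\omega$ is attained. The maximum principle gives $\omega>0$, and the constant $-1$ gives $\omega\le1$.

Near each point $(c,t)$ of $R$, Theorem 1 provides holomorphic eigenvalues $t_k$ and $\tilde t_k$ of the two sequences, converging uniformly to $t$. At real points near $(c,E_j(c))\in\mathcal T\cap R$, they are eventually the $j$th levels. The preceding paragraph applies to

$$u_k=\log|t_k-\tilde t_k|\big/\log(1/\delta_k).$$

Hence $\limsup u_k(z^*)\le-\omega$, which is (a).

### S4.2 A Polynomial That Is Small on the Data

For (b), we build a function that is small on the data and much larger at $z^*$, and then express it through differences of self-energies. We use two extension theorems.

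* **Coman, Guedj and Zeriahi [14, Theorem A].** Let $X$ be an analytic subvariety of a Stein manifold with a continuous psh exhaustion $\chi$. If $\varphi$ is psh on $X$ and $\varphi<\chi$ there, then $\varphi$ has a psh extension $\psi$ to the manifold with $\psi<2\max(\chi,0)$.
* **Ohsawa and Takegoshi [15].** For a bounded pseudoconvex domain there is a constant $C$ with the following property. For every psh $\psi$ and every point $w^*$ with $\psi(w^*)>-\infty$, some holomorphic $g$ satisfies $g(w^*)=e^{\psi(w^*)}$ and $\int|g|^2e^{-2\psi}\le C$.

Fix $0<\varepsilon<1/8$, a nonempty compact set $K\subset U$, and $\kappa>0$. Constants below may depend on these choices.

We first set aside the data near $\partial\Omega$. The set $\operatorname{conv}\{(c,E_q(c)-\kappa):c\in K\}-\mathbb R_+e$ is a closed convex subset of $\Omega$. As in S3, each point of the compact set $\overline{\mathcal T}\setminus\Omega$ lies strictly above an affine graph that passes above this subset. By compactness, there are finitely many affine functions $a_i(c)$ and a number $\kappa'>0$ such that $F=\min_ia_i$ satisfies

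$$F\ge E_q-\kappa\ \text{ on }K,\qquad \mathcal T':=\{(c,t)\in\overline{\mathcal T}:t\le F(c)+\kappa'\}\subset\Omega. \tag{S2}$$

We next choose coordinates. Fix $z_0\in\Omega$, and let $\Lambda$ be the compact convex set of real affine functions $\ell$ with $\ell\ge0$ on $\Omega$ and $\ell(z_0)=1$. By separation, $z\in\widehat\Omega$ exactly when $\ell(z)\ne0$ for all $\ell\in\Lambda$. Since $(\ell+s)/(1+s)\in\Lambda$ for $s\ge0$, each $\ell\in\Lambda$ maps $\widehat\Omega$ into $\mathbb C\setminus(-\infty,0]$. The function

$$w(\lambda)=\frac{\sqrt\lambda-1}{\sqrt\lambda+1}$$

maps this slit plane conformally onto the unit disc $\mathbb D$. By compactness, $|w(\ell(z))|\le\rho_0<1$ for all $\ell\in\Lambda$ and $z\in\mathcal T'\cup\{z^*\}$. Choose an integer $d$ with $\rho_0^d<e^{-2}$, and then $\rho<1$ with $\rho^{-3d}<e^\varepsilon$. In particular $\rho_0<\rho^3$.

The set $S=w^{-1}(\rho\mathbb D)$ is bounded and bounded away from zero. For $\ell_1,\dots,\ell_m\in\Lambda$, let $G=\{z:\ell_i(z)\in S\text{ for all }i\}$. First choose enough $\ell_i$ to make $z\mapsto(\ell_i(z))_i$ injective, which is possible because $\Omega$ contains no line. This bounds $G$. Then add a net of $\Lambda$ so fine that no $\ell\in\Lambda$ vanishes on $G$. Now $\mathcal T'\cup\{z^*\}\subset G\subset\widehat\Omega$, and $\iota=(w\circ\ell_i)_i$ embeds $G$ as a closed submanifold of $\rho\mathbb D^m$.

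Take an admissible $u$ with $u(z^*)=-\omega$. Every point of $\overline U$ is the end of a segment in $U$, and segments in the complex plane are non-thin at their ends. Hence $u\le-1$ on $\overline{\mathcal T}\cap R$. Let $C_0$ bound $|\partial_tP|$ on $G$. For small $\theta>0$, define on $V\cap G$

$$\varphi=\max\{u+\theta\log(|\partial_tP|/C_0),\,-1\}\ \text{ on }R\cap G,\qquad\varphi=-1\ \text{ elsewhere}.$$

This function is constant near every non-simple point, so it is psh. It is nonpositive, equals $-1$ on $\mathcal T'$, and exceeds $-\omega-\varepsilon$ at $z^*$.

Transport $\varphi$ by $\iota$ and apply the first extension theorem, using a convex exhaustion $\chi\ge\varepsilon/2$ that equals $\varepsilon/2$ on $\rho^2\mathbb D^m$. The extension satisfies $\psi<\varepsilon$ on $\rho^2\mathbb D^m$. As in Demailly's approximation method [16], apply the second theorem there to $n\psi$ at $w^*=\iota(z^*)$. The mean value inequality and upper semicontinuity give functions $g_n$ with

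$$g_n(w^*)=e^{n\varphi(z^*)},\qquad|g_n|\le Ce^{n\varepsilon}\text{ on }\rho^3\overline{\mathbb D}{}^m,\qquad|g_n|\le Ce^{-n(1-\varepsilon)}\text{ on }\iota(\mathcal T').$$

Truncate the Taylor series of $g_n$ at total degree $dn$. By Cauchy's estimates, the absolute values of the retained coefficients sum to $O(n^me^{2n\varepsilon})$. The remainder on $\rho_0\overline{\mathbb D}{}^m$ is $O(n^me^{-n(2-2\varepsilon)})$. Fix a large $n$, let $Q$ be the truncation multiplied by $e^{-3n\varepsilon}$, and put $r=e^{-n}$. Writing $\|Q\|_1$ for the absolute sum of the coefficients, we obtain

$$\|Q\|_1\le1,\qquad|Q\circ\iota|<r\text{ on }Z_1,\qquad|Q\circ\iota|>r^{\omega+4\varepsilon}\text{ on }Z_2, \tag{S3}$$

where $Z_1$ and $Z_2$ are small compact neighborhoods in $G$ of $\mathcal T'$ and $z^*$.

### S4.3 Realization by Hermitian Matrices

Let $\delta=r^k$ with $k\to\infty$, and put

$$f=(Q\circ\iota)^k\prod_{i=1}^m\ell_i^{-1/2}.$$

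We expand $f$ in reciprocals of affine functions, in the manner of a Fantappiè transform, while controlling the coefficients. For each integer $a\ge0$, Cauchy's formula gives

$$w(\lambda)^a\lambda^{-1/2}=\frac1\pi\int_0^\infty\frac{\operatorname{Re}[w(-s+i0)^a]}{\sqrt s\,(\lambda+s)}\,ds .$$

The numerator has modulus at most $1$, and $\frac1\pi\int_0^\infty\frac{ds}{\sqrt s(1+s)}=1$. So $w(\ell_i)^a\ell_i^{-1/2}$ is the integral of $1/\ell$ against a measure on $\Lambda$ of total variation at most $1$. By Feynman's identity, a product of $m$ such reciprocals is the average of $\ell^{-m}$ over convex combinations of the denominators. Since $\|Q^k\|_1\le1$, we obtain

$$f(z)=\int_\Lambda\ell(z)^{-m}\,d\nu(\ell),\qquad\|\nu\|\le1 .$$

At the cost of an error $\delta^2$ on $Z_1\cup Z_2$, we may take $\nu$ to be finitely supported on functions with $\partial_t\ell<0$, because these are dense in $\Lambda$.

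Fix an integer $J>2m/\varepsilon$. Solve the Vandermonde system that makes $\sum_{j=1}^{J+m}b_j(-j)^a$ equal to $1$ for $a=m-1$ and to $0$ for the other integers $0\le a<J+m$. Expanding the geometric series shows that

$$\lambda^{-m}=\eta^{1-m}\sum_{j=1}^{J+m}\frac{b_j}{\lambda+j\eta}+O(\eta^J)$$

as $\eta\to0$, uniformly on compact subsets of $\mathbb C\setminus\{0\}$. With $\eta=\delta^{\varepsilon/m}$, this gives a finite expansion

$$f=\sum_j\frac{\beta_j}{\xi_j}+O(\delta^2)\ \text{ on }Z_1\cup Z_2,\qquad\sum_j|\beta_j|\le C\eta^{1-m}.$$

Each $\xi_j$ is real affine, has $\partial_t\xi_j<0$, and is at least $\eta$ on $\Omega$. On $Z_2$, the moduli $|\xi_j|$ are bounded below uniformly.

Define

$$\sigma_0=\delta^{2\varepsilon}\sum_j\frac{|\beta_j|}{\xi_j},\qquad\sigma_1=\delta^{2\varepsilon}\sum_j\frac{|\beta_j|+\operatorname{Re}\beta_j}{\xi_j},\qquad\sigma_2=\delta^{2\varepsilon}\sum_j\frac{|\beta_j|+\operatorname{Im}\beta_j}{\xi_j}.$$

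The numerators are nonnegative, so these are self-energies with $B=\operatorname{diag}(\xi_j)$. All three are $O(\delta^\varepsilon)$ on $\Omega\cup Z_2$. On $Z_1\cup Z_2$ they satisfy

$$(\sigma_1-\sigma_0)+i(\sigma_2-\sigma_0)=\delta^{2\varepsilon}\big(f+O(\delta^2)\big).$$

Let $\delta$ be small. At real points both differences are real, so by (S3) both have modulus at most $\delta$ on the real part of $Z_1$. At each point of $Z_2$, at least one has modulus at least $2\delta^{\omega+7\varepsilon}$.

For $s=0,1,2$, let $M^{(s)}$ be the direct sum of $M_{\sigma_s}$ with $q$ copies of every affine level $a_i$ from (S2). Its lowest $q$ levels are $\min\{\lambda_j(M_{\sigma_s}),F\}$. By property 3 and (S2), they lie within $\kappa$ of $E_j$ on $K$ when $\delta$ is small.

We compare the three models at $c\in U$ and $j\le q$. If $E_j(c)>F(c)+\kappa'$, all three levels equal $F(c)$. Otherwise $(c,E_j(c))\in\mathcal T'$. By properties 3 and 2, the points $(c,\lambda_j(M_{\sigma_s}(c)))$ then lie in $Z_1$ and solve $t+\sigma_s(c,t)=E_j(c)$. The left side has slope at least $1$, so the solutions for $s=1,2$ are within $\delta$ of the solution for $s=0$. Thus the lowest $q$ levels of $M^{(1)}$ and $M^{(2)}$ are within $\delta$ of those of $M^{(0)}$ throughout $U$.

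At $c^*$, the functions $\sigma_s$ and their $t$ derivatives tend to zero on a fixed disc about $t^*$. The equation $t+\sigma_s(c^*,t)=t^*$ therefore has a solution $t_s\to t^*$. By property 1, $t_s$ is an eigenvalue of $M^{(s)}(c^*)$. Subtracting the equations gives

$$|(\sigma_s-\sigma_0)(c^*,t_0)|=|t_0-t_s+\sigma_s(c^*,t_0)-\sigma_s(c^*,t_s)|\le2|t_s-t_0|.$$

Hence $|t_s-t_0|\ge\delta^{\omega+7\varepsilon}$ for $s=1$ or $s=2$.

Finally, let $K$ exhaust $U$ and let $\kappa$ and $\varepsilon$ tend to zero, choosing $\delta$ sufficiently small at each stage. This produces two $\delta_k$-close fitting sequences with $\Delta_k\ge\delta_k^{\omega+o(1)}$. Together with (a), it proves (b) and completes the proof of Theorem 3.
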